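# Asymptotically optimal exact reformulations of dense blocks of bilinear terms in bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ variables satisfy $m<n$ independent linear equations, and suppose that a nonlinear program contains their products with $q$ further variables. A theorem of Liberti and Pantelides shows that $dq$ of these products, where $d=n-m$, suffice for an exact reformulation. We consider all exact reformulations of the same set by auxiliary variables, linear constraints and bilinear equations. For finite, nondegenerate variable bounds, we prove that the least number of bilinear terms lies between $\frac12(dq+d+q-1)$ and $\frac12dq+2d+3q$. The known count is therefore optimal for $q=1$, and is asymptotically twice the optimum when $d$ and $q$ both grow. Our reformulation satisfies an error bound with exponent $1/2$, and any larger exponent requires $dq$ terms. For an arbitrary family of products in $n$ bounded variables, of which $r$ are independent modulo affine functions, the optimum lies between $r/2$ and $r/2+2n^{3/2}$.

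**Keywords:** Global optimization, bilinear terms, exact reformulation, extended formulation, reduced RLT, error bound.

## 1. Introduction

This paper is about Nonlinear Programs (NLPs) written in the form

$$[P]:\qquad \min\{c^Tz \;:\; z\in Q,\ \ z_i=z_jz_k\ \ \forall (i,j,k)\in B\},$$

where the polyhedron $Q$ collects the linear constraints and the variable bounds. Other nonlinear constraints may be present, and are left untouched. A spatial Branch-and-Bound algorithm relaxes each bilinear equation, usually as in (McCormick, 1976), and branches to remove the violations. We ask how few such equations are needed to describe a given family of products.

The Reformulation-Linearization Technique (RLT) produces valid linear constraints by multiplying existing ones (Sherali and Alameddine, 1992). Liberti and Pantelides (2006, Theorem 3.1) used it to remove bilinear terms. Their result is as follows. Let $A$ be an $m\times n$ matrix of rank $m$, let $J$ index the columns outside a basis of $A$, and let $y$ be a scalar variable. If $Ax=b$, then the $n$ equations $w_j=x_jy$ are equivalent to the linear system $Aw=yb$ together with the $n-m$ equations indexed by $J$. The rows of $Aw=yb$ are called reduced RLT (RRLT) constraints.

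With $q\ge1$ multiplier variables, the set to be described is

$$C_q=\{(x,y,W) \;:\; Ax=b,\ \ x^L\le x\le x^U,\ \ y^L\le y\le y^U,\ \ W=xy^T\},\tag{1}$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^q$. We assume throughout that $d=n-m\ge1$, allowing $m=0$, and that the bounds are finite. We also assume that they are *nondegenerate*: $y^L<y^U$, and $Ax=b$ has a solution with $x^L<x<x^U$. Applying the above theorem to each column of $W$ leaves $dq$ bilinear terms.

The approach was developed further in (Liberti, 2005), and was extended to polynomial programs in (Sherali et al., 2012) and (Cafieri et al., 2012). In particular, all the products $x_ix_j$ follow from RRLT constraints and the $d(d+1)/2$ products of nonbasic variables. A recent overview of RLT for bilinear terms is given in (Bestuzheva et al., 2022).

These reductions discard products that depend linearly on the retained ones, so they cannot go below $dq$ for $C_q$. The same number is a lower bound for *computing* the products by a straight-line program (Bürgisser et al., 1997). Testing the graph of a bilinear map by real decision trees has been related to computing it, up to a constant factor and in the sense of border rank (Chen, 2026). We know of no earlier reformulation of $C_q$ in the form $[P]$ with fewer than $dq$ bilinear terms.

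We show that the least possible number is

$$\tfrac12\,dq+\Theta(d+q),$$

and that it is exactly $d$ when $q=1$. Our construction uses fewer terms than RRLT whenever $q\ge5$ and $(d-6)(q-4)>24$. The results concern the number of bilinear terms in reformulations that retain all the product variables. We make no claim about running times.

Section 2 gives the definitions and explains the idea informally. Section 3 states the main theorem and contains the construction, and Section 4 proves the lower bounds. Section 5 treats general patterns of products by a graph-theoretical algorithm. An example follows in Section 6.

## 2. Basic concepts

An *exact reformulation* of a set $S\subseteq\mathbb R^s$ with $k$ bilinear terms consists of a polyhedron $Q\subseteq\mathbb R^p$, $p\ge s$, and affine functions $u_l,v_l,h_l$ ($l\le k$) such that

$$Z=\{z\in Q \;:\; h_l(z)=u_l(z)v_l(z)\ \ \forall l\le k\}\tag{2}$$

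satisfies $\pi(Z)=S$. Here $\pi$ is the projection onto the first $s$ coordinates. Naming each affine function by a new variable brings (2) to the form $[P]$. There is no limit on the number of variables or linear constraints. We write $\kappa(S)$ for the least possible $k$.

Let $\rho(z)=\max_l|h_l(z)-u_l(z)v_l(z)|$, with $\rho=0$ if $k=0$. The reformulation has *error exponent* $\theta>0$ if, for some constant $K$,

$$\operatorname{dist}(\pi(z),S)\le K\rho(z)^\theta\qquad\forall z\in Q.$$

For a nonempty polytope $X\subseteq\mathbb R^n$ and a set $E$ of unordered index pairs, with squares allowed, put

$$\mu(x)=(x_ix_j)_{ij\in E},\qquad S(X,E)=\{(x,\mu(x)) : x\in X\}.$$

The *rank* $r$ of this set is the dimension of the span of the functions $x_ix_j$, $ij\in E$, on $X$, modulo affine functions. The affine hull of $S(X,E)$ thus has dimension $r+\dim X$.

Choose $r$ products that form a basis of this span. On $S(X,E)$, every other product is an affine function of $x$ and the chosen products. Imposing these linear relations gives a reformulation with $r$ bilinear terms and error exponent 1, which we call a *basis reformulation*. We add valid bounds on all its variables, so that it also has every smaller exponent.

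The set $C_q$ is of the form $S(X,E)$. By nondegeneracy, $(x_J,y)$ ranges over a full-dimensional polytope in $\mathbb R^{d+q}$. Hence $r=dq$, and the RRLT reformulation is a basis reformulation.

To go below $r$, we must imply products by a mechanism other than linear dependence.

**2.1 Example**

Let $\delta_1,\delta_2>0$ and $y,s^1,s^2\in\mathbb R^q$. Suppose that

$$\|s^1\|_2=\delta_1\|y\|_2,\qquad \|s^2\|_2=\delta_2\|y\|_2,\qquad s^1+s^2=(\delta_1+\delta_2)y.$$

The triangle inequality holds with equality, so $s^1=\delta_1y$ and $s^2=\delta_2y$. The same argument works for any number of vectors $s^j$.

By itself this saves nothing, because each norm needs one square per coordinate. However, only the *sum* of the squares is used, and each individual square can carry further information. For scalars with $s=y\delta$ and $\gamma=\beta\delta$,

$$(s+\beta)^2-\left(y^2+\tfrac12\delta^2\right)^2=2y\gamma-y^4+\left(\beta^2-\tfrac14\delta^4\right).\tag{3}$$

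The left side is a difference of squares, so it is a single bilinear term. The right side contains a second product, $y\gamma$. Its other terms depend only on $y$ or only on $(\delta,\gamma)$, and can be shared by many instances of (3). One bilinear term thus helps to enforce $s=y\delta$ and also delivers $y\gamma$.

For $\beta=0$, (3) is Sophie Germain's identity. Arranging for the unwanted terms to depend on a single index is the device behind the inner product algorithm of Winograd (1968). Our construction combines these with the equality case of Example 2.1.

## 3. Fundamental properties

**3.1 Theorem**

*Let $C_q$ be the set (1), with $d=n-m\ge1$ and finite, nondegenerate bounds.*

*(i) $C_q$ has an exact reformulation with at most $\min\{dq,\ \frac12dq+2d+3q\}$ bilinear terms, bounded variables and error exponent $1/2$.*

*(ii) Every exact reformulation of $C_q$ has at least $\frac12(dq+d+q-1)$ bilinear terms. In particular, $\kappa(C_1)=n-m$.*

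*(iii) Every exact reformulation of $C_q$ with an error exponent greater than $1/2$ has at least $dq$ bilinear terms.*

We prove (i) here, and (ii) and (iii) in Section 4. The construction is stated for an arbitrary incidence pattern, as Section 5 will need it.

Let $y_i$ ($i\le\nu$) and $\delta_j,\gamma_j$ ($j\le t$) be affine functions on a polytope, with $\delta_j\ge1$ on it. They need not be independent. Given $M\subseteq\{1,\dots,\nu\}\times\{1,\dots,t\}$, we wish to enforce the $2|M|$ equations

$$s_{ij}=y_i\delta_j,\qquad s'_{ij}=y_i\gamma_j\qquad\forall (i,j)\in M.\tag{4}$$

Introduce variables $f_i,F_i,\beta_j,g_j,G_j$ and the following constraints, in which all sums are restricted to $(i,j)\in M$:

$$f_i=y_i^2,\qquad F_i=f_i^2\qquad\forall i\le\nu,\tag{5}$$

$$\gamma_j=\beta_j\delta_j,\qquad 2g_j=\delta_j^2,\qquad G_j=(\beta_j+g_j)(\beta_j-g_j)\qquad\forall j\le t,\tag{6}$$

$$2s'_{ij}+G_j-F_i=(s_{ij}+\beta_j+f_i+g_j)(s_{ij}+\beta_j-f_i-g_j)\qquad\forall(i,j)\in M,\tag{7}$$

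$$\sum_i s'_{ij}=\beta_j\sum_i s_{ij}\qquad\forall j\le t,\tag{8}$$

$$\sum_j s_{ij}=y_i\sum_j\delta_j\qquad\forall i\le\nu.\tag{9}$$

Each equation contains one product of two affine functions, so the system has $|M|+4t+3\nu$ bilinear terms.

**3.2 Lemma**

*Equations (4) hold if and only if (5)–(9) hold for some values of the new variables. Moreover, if all variables are confined to a fixed bounded box and each of (5)–(9) is violated by at most $\varepsilon$, then each of (4) is violated by $O(\sqrt\varepsilon)$.*

*Proof.* Since $\delta_j\ge1$, equations (5) and (6) determine the new variables uniquely. The right side of (7) expands to

$$s_{ij}^2+2\beta_js_{ij}-2f_ig_j+(\beta_j^2-g_j^2)-f_i^2 .$$

Given (5) and (6), equation (7) is therefore equivalent to

$$s_{ij}^2-y_i^2\delta_j^2=2(s'_{ij}-\beta_js_{ij}).\tag{10}$$

If (4) holds, then $s'_{ij}=\beta_js_{ij}$ and both sides of (10) vanish. Equations (8) and (9) follow by summation.

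Conversely, assume (5)–(9). Summing (10) over $i$ and using (8) gives

$$\sum_i\left(s_{ij}^2-y_i^2\delta_j^2\right)=0\qquad\forall j\le t.\tag{11}$$

From $(s-y\delta)^2=(s^2-y^2\delta^2)-2y\delta(s-y\delta)$ we obtain the identity

$$\sum_{(i,j)\in M}\frac{(s_{ij}-y_i\delta_j)^2}{\delta_j}=\sum_j\frac1{\delta_j}\sum_i\left(s_{ij}^2-y_i^2\delta_j^2\right)-2\sum_iy_i\sum_j(s_{ij}-y_i\delta_j).\tag{12}$$

The right side is zero by (11) and (9). All $\delta_j$ are positive, so $s_{ij}=y_i\delta_j$ for every $(i,j)\in M$. Then (10) gives $s'_{ij}=\beta_js_{ij}=y_i\gamma_j$.

For the last assertion, boundedness lets us assume $\varepsilon\le1$. We have

$$2f_ig_j-y_i^2\delta_j^2=2g_j(f_i-y_i^2)+y_i^2(2g_j-\delta_j^2)=O(\varepsilon),$$

so (10), and then (11), hold up to $O(\varepsilon)$. The right side of (12) is thus $O(\varepsilon)$. As the $\delta_j$ are bounded above, $s_{ij}-y_i\delta_j=O(\sqrt\varepsilon)$. Finally, (10) gives $s'_{ij}-\beta_js_{ij}=O(\sqrt\varepsilon)$, and the first equation of (6) gives $s'_{ij}-y_i\gamma_j=O(\sqrt\varepsilon)$. □

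On the solution set, all variables are continuous functions on the given polytope. Valid finite bounds for them can be obtained by interval arithmetic, and we always include such bounds.

*Proof of Theorem 3.1(i).* The RRLT reformulation has $dq$ terms. If $q\le4$, then $dq\le\frac12dq+2d$ and there is nothing more to prove. Let $q\ge5$. Impose the linear constraints of (1) and $AW=by^T$, and number the variables so that $J=\{1,\dots,d\}$. Since $A(W-xy^T)=0$, every row of $W-xy^T$ is a fixed linear combination of the first $d$ rows. It suffices to force these rows to vanish.

Suppose that $d=2t$. Apply Lemma 3.2 with $\nu=q$, with all pairs $(i,j)$ in $M$, and with

$$\gamma_j=x_j,\qquad \delta_j=x_{t+j}-x^L_{t+j}+1 .$$

Link the new variables to $W$ by the linear equations

$$w_{ji}=s'_{ij},\qquad w_{t+j,i}=s_{ij}+(x^L_{t+j}-1)y_i.$$

This uses $tq+4t+3q=\frac12dq+2d+3q$ bilinear terms.

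Suppose that $d=2t-1$. Define $\gamma_1,\dots,\gamma_t$, $\delta_1,\dots,\delta_{t-1}$ and their links to $W$ in the same way. Put $\delta_t=\Delta-\sum_{j<t}\delta_j$, with a constant $\Delta$ large enough that $\delta_t\ge1$. Equations (9) are now linear, so the number of bilinear terms is

$$tq+4t+2q=\tfrac12dq+2d+\tfrac52q+2\le\tfrac12dq+2d+3q.$$

In both cases, the linear constraints make each entry of $W-xy^T$ a fixed linear combination of the violations of (4). Exactness and the error exponent follow from Lemma 3.2. We keep the smaller of this reformulation and the RRLT one. □

## 4. Lower bounds on the number of bilinear terms

The arguments start from the familiar fact that fixing one factor of each product leaves a linear system. We denote the linear part of an affine function $u$ by $\dot u$.

### 4.1. Arbitrary families of products

**4.1 Theorem**

*Consider an exact reformulation, with $k$ bilinear terms, of a set $S=S(X,E)$ of rank $r$. Then $k\ge r/2$. If $E$ contains all squares, then $k\ge(r+\dim X)/2$. If the reformulation has an error exponent greater than $1/2$, then $k\ge r$.*

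*Proof.* Consider the faces $\Phi$ of $Q$ whose relative interiors meet $Z$. The finitely many affine spaces $\pi(\operatorname{aff}\Phi)$ cover $S$, and we claim that one of them contains $S$. If not, choose for each of them an affine function that vanishes on it but not on all of $S$. Composing with $x\mapsto(x,\mu(x))$ gives nonzero polynomials on $\operatorname{aff}X$ whose product vanishes on $X$. This is impossible, because $X$ has nonempty interior in $\operatorname{aff}X$.

Fix such a face $\Phi$ and a point $z\in Z$ in its relative interior, and write $\pi(z)=(x,\mu(x))$. Let $H$ be the linear space parallel to $\operatorname{aff}\Phi$. Then $\dim\pi(H)\ge r+\dim X$, and $z+\varepsilon\zeta\in Q$ for every $\zeta\in H$ and all small $|\varepsilon|$. Let

$$T=\{(\xi,D\mu(x)\xi) : \xi\text{ is parallel to }\operatorname{aff}X\},\qquad\dim T=\dim X.$$

First consider

$$L=\{\zeta\in H : \dot u_l(\zeta)=0,\ \ \dot h_l(\zeta)=u_l(z)\dot v_l(\zeta)\ \ \forall l\le k\}.$$

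It has codimension at most $2k$ in $H$, so $\dim\pi(L)\ge r+\dim X-2k$. For $\zeta\in L$ and small $|\varepsilon|$, the point $z+\varepsilon\zeta$ lies in $Z$. Writing $\pi(\zeta)=(\xi,\chi)$, we get $x+\varepsilon\xi\in X$ and $\mu(x+\varepsilon\xi)=\mu(x)+\varepsilon\chi$. Hence $\pi(\zeta)\in T$ and $\mu(\xi)=0$. The first conclusion gives $2k\ge r$. If $E$ contains all squares, the second forces $\xi=0$. Then $\pi(L)=\{0\}$ and $2k\ge r+\dim X$.

Now suppose that the error exponent is $\theta>1/2$, and consider

$$L'=\{\zeta\in H : \dot h_l(\zeta)=u_l(z)\dot v_l(\zeta)+v_l(z)\dot u_l(\zeta)\ \ \forall l\le k\}.$$

For $\zeta\in L'$ we have $\rho(z+\varepsilon\zeta)=O(\varepsilon^2)$, so $\pi(z+\varepsilon\zeta)$ is at distance $o(\varepsilon)$ from $S$. With $\pi(\zeta)=(\xi,\chi)$, there are thus points $x_\varepsilon\in X$ such that

$$x_\varepsilon=x+\varepsilon\xi+o(\varepsilon),\qquad\mu(x_\varepsilon)=\mu(x)+\varepsilon\chi+o(\varepsilon).$$

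It follows that $\pi(\zeta)\in T$. Since $L'$ has codimension at most $k$ in $H$, we obtain $r+\dim X-k\le\dim X$. □

As $C_q$ has rank $dq$, this proves Theorem 3.1(iii).

### 4.2. Complete blocks of products

For Theorem 3.1(ii) we must choose carefully which factor of each product to fix. By regarding the basic variables and their products as auxiliary, we turn a reformulation of $C_q$ into one of

$$\bar C=\{(x,y,xy^T) : (x,y)\in R\},$$

where now $x\in\mathbb R^d$ and $R\subseteq\mathbb R^{d+q}$ is a full-dimensional polytope. We first remove, locally, any freedom in the auxiliary variables.

We use two standard facts about semialgebraic sets (van den Dries, 1998, Chapters 3, 4 and 7).

- Given finitely many semialgebraic subsets of $\mathbb R^p$, one can partition $\mathbb R^p$ into finitely many semialgebraic $C^1$ cells so that each given set is a union of cells. A cell $\Gamma$ is the graph of a $C^1$ map over an open set in $\dim\Gamma$ of the coordinates, called its free coordinates. For each $s$, the projections of two cells onto the first $s$ coordinates are equal or disjoint. Such a projection is open if these coordinates are all free, and is nowhere dense otherwise.
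- Every nonempty semialgebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. The dimension of a finite union of semialgebraic sets is the largest of their dimensions.

**4.2 Lemma**

*For every exact reformulation (2) of $\bar C$, there are an affine subspace $\mathcal A\subseteq\mathbb R^p$, open sets $\Omega\subseteq\mathbb R^p$ and $\emptyset\ne O\subseteq\mathbb R^{d+q}$, and a $C^1$ map $\phi:O\to Z$ such that $\pi(\phi(x,y))=(x,y,xy^T)$ and*

$$\{z\in\mathcal A\cap\Omega : h_l(z)=u_l(z)v_l(z)\ \ \forall l\le k\}=\phi(O).\tag{13}$$

*Proof.* Take a cell decomposition compatible with $Z$ and with the relative interiors of the faces of $Q$. Since $R$ has interior points, some cell of $Z$ projects onto an open set $O'$ in the $(x,y)$-space. Among the cells of $Z$ over $O'$, let $\Gamma$ have the largest dimension.

If $\Gamma'$ is another such cell, then $\Gamma\cap\overline{\Gamma'}\subseteq\overline{\Gamma'}\setminus\Gamma'$ has dimension less than $\dim\Gamma$. Hence some $z^0\in\Gamma$ has an open neighbourhood $\Omega$, lying over $O'$, with $Z\cap\Omega=\Gamma\cap\Omega$. Let $\Phi$ be the face of $Q$ whose relative interior contains $\Gamma$, and shrink $\Omega$ so that $\Omega\cap\operatorname{aff}\Phi\subseteq Q$.

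The free coordinates of $\Gamma$ are $x$, $y$ and a possibly empty group $z_N$ of others. Put

$$\mathcal A=\{z\in\operatorname{aff}\Phi : z_N=z^0_N\},$$

and let $\phi(x,y)$ be the point of $\Gamma$ with free coordinates $(x,y,z^0_N)$. Let $O$ be the open set on which this point exists and lies in $\Omega$. Both sides of (13) then equal $\{z\in\Gamma\cap\Omega : z_N=z_N^0\}$. □

The second step of the next proof is a local form of the substitution method of Pan (1966).

*Proof of Theorem 3.1(ii).* Apply Lemma 4.2, and let $H$ be the linear space parallel to $\mathcal A$. The functions $1,x_j,y_i,x_jy_i$ are linearly independent on $O$, so $\dim H\ge dq+d+q$.

A *selection* $\sigma$ chooses one factor in each of the $k$ products. When discussing a given selection, we call the chosen factor $u_l$ and the other one $v_l$, and put $U_l=u_l\circ\phi$ and $V_l=v_l\circ\phi$. For $\omega\in O$ define

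$$\begin{aligned}
N_\sigma(\omega)&=\{\tau\in\mathbb R^{d+q} : DU_l(\omega)\tau=0\ \ \forall l\le k\},\\
L_\sigma(\omega)&=\{\zeta\in H : \dot u_l(\zeta)=0,\ \ \dot h_l(\zeta)=U_l(\omega)\dot v_l(\zeta)\ \ \forall l\le k\}.
\end{aligned}$$

Let $\mathcal X=\mathbb R^d\times\{0\}$ and $\mathcal Y=\{0\}\times\mathbb R^q$.

*Step 1. We have $L_\sigma(\omega)=D\phi(\omega)N_\sigma(\omega)$, and $N_\sigma(\omega)$ is contained in $\mathcal X$ or in $\mathcal Y$.*

Differentiating $h_l\circ\phi=U_lV_l$ shows that $D\phi(\omega)N_\sigma(\omega)\subseteq L_\sigma(\omega)$. Conversely, let $\zeta\in L_\sigma(\omega)$, and let $\tau=(\xi,\eta)$ be its first $d+q$ coordinates. For small $|\varepsilon|$, the point $\phi(\omega)+\varepsilon\zeta$ lies in $\mathcal A\cap\Omega$ and satisfies all the bilinear equations. By (13),

$$\phi(\omega)+\varepsilon\zeta=\phi(\omega+\varepsilon\tau).$$

Thus $\zeta=D\phi(\omega)\tau$ and $\tau\in N_\sigma(\omega)$. With $\omega=(x,y)$, it also follows that $(x+\varepsilon\xi)(y+\varepsilon\eta)^T$ is affine in $\varepsilon$, so $\xi=0$ or $\eta=0$. Every $\tau\in N_\sigma(\omega)$ arises in this way, from $\zeta=D\phi(\omega)\tau$. The linear space $N_\sigma(\omega)$ therefore lies in $\mathcal X\cup\mathcal Y$, and hence in one of the two.

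Since $D\phi(\omega)$ is injective, Step 1 yields

$$\dim N_\sigma(\omega)=\dim L_\sigma(\omega)\ge dq+d+q-2k.\tag{14}$$

From now on we fix $\omega=(x,y)\in O$.

*Step 2. Some selection has $N_\sigma(\omega)\cap\mathcal X=\{0\}$, and some selection has $N_\sigma(\omega)\cap\mathcal Y=\{0\}$.*

By symmetry it suffices to prove the first claim. Choose $\sigma$ to maximize the rank $e$ of the partial gradients $\nabla_xU_l(\omega)$, $l\le k$. We must show that $e=d$. Number the products so that the first $e$ of these gradients are independent. For $l>e$, their span contains $\nabla_xU_l(\omega)$. It also contains $\nabla_xV_l(\omega)$, since otherwise changing the choice in product $l$ would increase the rank.

Suppose that $e<d$. Take $\xi\ne0$ orthogonal to this span, and put $\zeta=D\phi(\omega)(\xi,0)$. Then $\zeta\in L_\sigma(\omega)$, and

$$\dot u_l(\zeta)=\dot v_l(\zeta)=\dot h_l(\zeta)=0\qquad\forall l>e.$$

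By the implicit function theorem, there is $\omega'=(x',y')\in O$ with $y'\ne y$ and $U_l(\omega')=U_l(\omega)$ for all $l\le e$. The same vector $\zeta$ then lies in $L_\sigma(\omega')$. By Step 1, and by comparing the first $d+q$ coordinates, $\zeta=D\phi(\omega')(\xi,0)$. The $W$-components of the two expressions for $\zeta$ give $\xi y^T=\xi y'^T$, a contradiction.

*Step 3. Some selection has $\dim N_\sigma(\omega)\le1$.*

Suppose that all these spaces have dimension at least 2. Let $\sigma$ and $\sigma'$ differ in one product. Then $N_\sigma(\omega)\cap N_{\sigma'}(\omega)$ is cut out of $N_\sigma(\omega)$ by one linear equation, so it is nonzero. By Step 1, the two spaces lie both in $\mathcal X$ or both in $\mathcal Y$. Any two selections are joined by a sequence of single changes. Hence all the spaces lie in $\mathcal X$, or all lie in $\mathcal Y$. Either case contradicts Step 2.

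Step 3 and (14) give $2k\ge dq+d+q-1$. For $q=1$ this reads $k\ge d$, which the RRLT reformulation attains. □

The proofs in this section use only that $Q$ is a finite union of relative interiors of polyhedra. The lower bounds therefore remain valid if bounded integer auxiliary variables are allowed.

## 5. A graph-theoretical algorithm for general patterns

The products in an NLP need not form a complete block. Regard them as the edges of a graph on the variables. Two nodes with many common neighbours can serve as a pair $(\delta_j,\gamma_j)$ in Lemma 3.2. The algorithm of Figure 1 extracts such pairs greedily.

```
1 Compute a basis reformulation of S(X,E)
2 Form the graph on {1,...,n} whose edges are its non-square products
3 Set t := 0
4 WHILE the graph has more than n^(3/2) edges DO
5     Set t := t+1
6     Find two nodes a_t, c_t with a largest set I_t of common neighbours
7     Delete the edges joining a_t and c_t to I_t
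8 END WHILE
9 Replace the deleted products by system (5)-(9)
```

*Figure 1.* Greedy pairing of bilinear terms.

In line 9 we take $\nu=n$ and

$$y_i=x_i,\qquad\delta_j=x_{a_j}-x^L_{a_j}+1,\qquad\gamma_j=x_{c_j},\qquad M=\{(i,j) : i\in I_j\},\tag{15}$$

where $x^L$ is a lower bound for $x$ on $X$. The deleted products are recovered linearly as $s_{ij}+(x^L_{a_j}-1)x_i$ and $s'_{ij}$.

**5.1 Theorem**

*Let $X\subseteq\mathbb R^n$ be a nonempty polytope, and let $S(X,E)$ have rank $r$. Then*

$$\frac r2\le\kappa(S(X,E))\le\frac r2+2n^{3/2}.$$

*The upper bound is met by a reformulation with error exponent $1/2$. It can be found in polynomial time if $X$ is given by rational linear constraints.*

*Proof.* The lower bound is part of Theorem 4.1. If $n\le60$, then $r/2\le n(n+1)/4\le2n^{3/2}$, and a basis reformulation suffices. Let $n>60$ and run the algorithm. By Lemma 3.2, its output is exact and has error exponent $1/2$.

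Let $\ell$ be the number of basis products that are not deleted, including squares. Then $r=2|M|+\ell$, and the output has

$$|M|+\ell+4t+3n=\frac{r+\ell}2+4t+3n\tag{16}$$

bilinear terms. The stopping rule gives $\ell\le n^{3/2}+n$.

It remains to bound $t$. By convexity, a graph with $e\ge n$ edges has

$$\sum_v\binom{\deg v}2\ge e\left(\frac{2e}n-1\right)\ge\frac{e^2}n$$

paths of length two. There are fewer than $n^2/2$ pairs of nodes, so some pair has at least $2e^2/n^3$ common neighbours. If $e_j$ is the number of edges at the start of iteration $j$, then $e_j-e_{j+1}\ge4e_j^2/n^3$. Consequently

$$\frac1{e_{j+1}}-\frac1{e_j}\ge\frac4{n^3}\qquad(j<t).$$

If $t\ge1$, summation gives $4(t-1)/n^3\le1/e_t<n^{-3/2}$. In all cases $4t\le n^{3/2}+4$. Hence (16) is at most

$$\frac r2+\frac32n^{3/2}+\frac72n+4\le\frac r2+2n^{3/2},$$

where the last inequality uses $n>60$.

Line 1 requires the affine hull of $X$ and bounds on $x$, which are found by linear programming, followed by Gaussian elimination. The other lines clearly take polynomial time. □

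Thus $\kappa=(\frac12+o(1))r$ whenever $r/n^{3/2}\to\infty$. When all products are present, an explicit pairing gives a smaller error term. The next bound should be compared with the $d(d+1)/2$ terms left by RRLT.

**5.2 Corollary**

*If $X$ is a polytope of dimension $d$ and $E$ contains all pairs, including squares, then*

$$\tfrac14d^2+\tfrac34d\le\kappa(S(X,E))\le\tfrac14d^2+6d.$$

*Proof.* Number the variables so that $x_1,\dots,x_d$ are coordinates on $\operatorname{aff}X$. Their $r=d(d+1)/2$ products form a basis, and Theorem 4.1 gives the lower bound.

For $j\le t=\lfloor d/2\rfloor$, use (15) with $\nu=d$, $a_j=2j-1$, $c_j=2j$ and $I_j=\{2j+1,\dots,d\}$. Only the $d$ squares and the $t$ products within pairs are left over, so $\ell\le3d/2$. The count (16), with $d$ in place of $n$, is at most

$$\tfrac14d(d+1)+\tfrac34d+2d+3d=\tfrac14d^2+6d.\qquad\square$$

## 6. An example

Consider a pool that mixes 41 raw materials in proportions $x_1,\dots,x_{41}\in[0,1]$, with $\sum_jx_j=1$. It feeds 20 products at rates $y_1,\dots,y_{20}$, each ranging over a bounded interval of positive length. The component flows $w_{ji}=x_jy_i$ give 820 bilinear terms. The RRLT constraints $\sum_jw_{ji}=y_i$ remove those involving $x_{41}$ and leave 800 independent products.

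Put $\gamma_j=x_j$ and $\delta_j=x_{20+j}+1$ for $j\le20$, so that $s'_{ij}=w_{ji}$ and $s_{ij}=w_{20+j,i}+y_i$. Constraints (5), (6), (7), (8) and (9) contribute 40, 60, 400, 20 and 20 bilinear terms respectively, for a total of 540. By Theorem 3.1(ii), no exact reformulation of this set has fewer than 430. Table I gives the counts for other sizes.

*Table I.* Numbers of bilinear terms for $C_q$.

| $d$ | $q$ | RRLT | Theorem 3.1(i) | Lower bound |
|---:|---:|---:|---:|---:|
| 100 | 1 | 100 | 100 | 100 |
| 100 | 5 | 500 | 465 | 302 |
| 40 | 20 | 800 | 540 | 430 |
| 100 | 100 | 10,000 | 5,500 | 5,100 |
| 1,000 | 1,000 | 1,000,000 | 505,000 | 501,000 |

## 7. Concluding remarks

For the sets $C_q$, the count given by the theorem of Liberti and Pantelides is optimal when there is one multiplier. For any number of multipliers, it is optimal among reformulations with an error exponent above $1/2$. At exponent $1/2$, asymptotically half as many terms suffice as $d$ and $q$ grow, and no exact reformulation has a smaller leading constant.

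Valid linear inequalities, including the McCormick and RLT inequalities of the original products, can be added to our reformulation without changing the count. The initial linear relaxation therefore need not be weakened. However, Theorem 3.1(iii) shows that any saving over RRLT makes the products more sensitive to feasibility tolerances. We have not tested whether the saving can pay off in a solver.

Two questions remain open. We do not know whether $\kappa(C_q)=dq$ for all $d$ when $q=2,3,4$. Nor do we know whether the term $n^{3/2}$ in Theorem 5.1 can be reduced to $O(n)$, which would extend the halving to all families with $r/n\to\infty$.

## References

Bestuzheva, K., A. Gleixner, and T. Achterberg: 2022, 'Efficient Separation of RLT Cuts for Implicit and Explicit Bilinear Terms'. arXiv:2211.13545.

Bürgisser, P., M. Clausen, and M. A. Shokrollahi: 1997, *Algebraic Complexity Theory*. Berlin: Springer.

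Cafieri, S., P. Hansen, L. Létocart, L. Liberti, and F. Messine: 2012, 'Compact Relaxations for Polynomial Programming Problems'. In: *Experimental Algorithms (SEA 2012)*. Berlin: Springer.

Chen, X.: 2026, 'Deterministic Verification and Computation of Real Matrix Products Have the Same Arithmetic Exponent'. arXiv:2611.34814.

Liberti, L.: 2005, 'Linearity Embedded in Nonconvex Programs'. *Journal of Global Optimization* **33**, 157–196.

Liberti, L. and C. C. Pantelides: 2006, 'An Exact Reformulation Algorithm for Large Nonconvex NLPs Involving Bilinear Terms'. *Journal of Global Optimization* **36**, 161–189.

McCormick, G. P.: 1976, 'Computability of Global Solutions to Factorable Nonconvex Programs: Part I — Convex Underestimating Problems'. *Mathematical Programming* **10**, 147–175.

Pan, V. Ya.: 1966, 'Methods of Computing Values of Polynomials'. *Russian Mathematical Surveys* **21**(1), 105–136.

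Sherali, H. D. and A. Alameddine: 1992, 'A New Reformulation-Linearization Technique for Bilinear Programming Problems'. *Journal of Global Optimization* **2**, 379–410.

Sherali, H. D., E. Dalkiran, and L. Liberti: 2012, 'Reduced RLT Representations for Nonconvex Polynomial Programming Problems'. *Journal of Global Optimization* **52**, 447–469.

van den Dries, L.: 1998, *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

Winograd, S.: 1968, 'A New Algorithm for Inner Product'. *IEEE Transactions on Computers* **C-17**, 693–694.
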